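# Robust Learning among Rivals: An Equivalence with One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that delegates bidding to a learning algorithm wants it to perform well when the platform runs a fixed auction, and to protect its information rent when the platform adapts. Okumura (2026) shows that a firm that learns alone can have both. We study markets with several learners, where even an honest platform offers terms that move as rivals learn. We require only that copies of the algorithm find their dominant actions in every fixed strategy-proof auction. Every such algorithm loses its entire surplus to a platform that simulates rival learners. If one-way functions exist, however, we construct an algorithm that meets the requirement and holds every polynomial-time platform to the revenue of the optimal dominant-strategy auction. This holds for any number of bidders, any full-support prior, and any downward-closed supply constraint, although each bidder sees only his own outcomes. If one-way functions do not exist, full extraction can be carried out in polynomial time. For polynomial-time players, robust learning among rivals is therefore possible if and only if one-way functions exist.

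## 1 Introduction

Firms on a platform rarely learn alone. An advertiser who hands its bidding to an algorithm competes with advertisers who have done the same. It sees its own allocations and payments, and little else. When its price rises, it cannot tell whether a rival has learned to bid more or the platform has learned how much it will pay.

Okumura (2026) identifies the danger for a single firm with a persistent private value. Standard algorithms reveal that value, and an adaptive platform then takes the whole surplus. His remedy records the platform's terms before acting on the value, and leaves the market if those terms change. It learns at the optimal rate in stationary environments and preserves the information rents of static screening. He leaves the case of several learning agents open.

That case includes the leading application, and the remedy does not carry over to it. A fixed auction is not a stationary environment for a bidder whose rivals are still learning. An algorithm must tolerate the changes that honest rivals cause, and the platform can imitate those rivals. Can any algorithm learn in the company of its own copies and still protect its rents?

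We answer this question under a mild learning requirement, *optimal learning in self-play*. It asks that, when all agents run the algorithm in a fixed mechanism where every type has a dominant action, each has sublinear regret. We obtain three results.

First, against a platform with unlimited computing power, protection is impossible. Every algorithm that learns in self-play permits asymptotic full surplus extraction, even in the original game with one real agent (Theorem 1). The platform surrounds that agent with simulated rivals. Once his value is apparent, it redraws the values of the rivals who have not yet revealed theirs.

Second, against polynomial-time platforms, one-way functions restore full protection (Theorem 2). Our algorithm holds revenue to that of the optimal dominant-strategy auction, and leaves every type its static rent when the platform optimizes. The agents need not know the mechanism, the prior, the supply, or their own number. They have no communication channel other than the auction itself. They use its outcomes to exchange sealed actions, and they check that the platform has not oversold its supply before any action is unsealed.

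Third, the assumption is necessary. Without one-way functions, the attack of Theorem 1 can be run in polynomial time. A design problem stated in terms of regret, revenue, and running time is thus equivalent to the basic assumption of cryptography (Theorem 3).

Section 2 gives an example. Sections 3 and 4 set out the model and the goals. Section 5 contains the impossibility result, and Section 6 the algorithm and the equivalence. Section 7 discusses scope, and Section 8 concludes. The Appendix contains the proofs.

### 1.1 Related literature

Our results connect three lines of work.

■**Exploiting learners.** Following Braverman et al. (2018) and Deng et al. (2019), many papers ask what an optimizer can gain against no-regret learners. Cai et al. (2023) extract full surplus from several mean-based buyers. Kumar et al. (2024) and Zhao (2026) give learners that hold an auctioneer to Myerson's revenue. In these auction models, values are redrawn every period. Collina et al. (2026) construct jointly non-manipulable learners who know one another's payoffs, and show that their task is PPAD-hard. Computational hardness is an obstacle for their learners and a source of protection for ours.

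For persistent values, Brown et al. (2023) and Okumura (2026) show that no-regret learners are exploitable. The latter is the closest work. We take from it the model, the robustness criteria, type-independent exploration, and the opt-out trigger.

■**Credible auctions.** Akbarpour and Li (2020) study an auctioneer who can misreport rivals' bids. Ferreira and Weinberg (2020), Essaidi et al. (2022), Chitra et al. (2023), Ganesh and Zhang (2025), and Chung et al. (2025) restrain her with cryptographic commitments, supported by deposits or a public broadcast channel. The idea of sealing bids against shills comes from this literature. There, a designer announces a one-shot protocol. Here the bidders impose the discipline themselves on a mechanism they do not know, and we show that cryptography is also necessary.

■**Cryptography and games.** Hubáček et al. (2013, 2016) relate cryptographic assumptions to cheap talk and to equilibria with little randomness. Our attack uses resampling conditional on a transcript, as do attacks on coin flipping (Impagliazzo and Luby, 1989; Haitner and Omri, 2014; Berman et al., 2018). Our algorithm uses Naor's (1991) commitments. It opens them in reverse order, in the spirit of Blum (1983), which avoids the malleability problem of Dolev et al. (2000). Signaling through actions is familiar from multiplayer bandits (Boursier and Perchet, 2019). The supply audit recalls resource testing against false identities (Douceur, 2002). We know of no earlier use of such an audit to bound auction revenue.

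## 2 A motivating example: a rival who learns last

Two advertisers have values in $\{v_1,v_2\}$, where $0<v_1<v_2$. Each is served at a price equal to the other's bid, provided his own bid is at least as high. This is a second-price auction that serves both bidders in a tie. Occasionally a random reserve replaces the rival's bid, so truthful bidding is strictly dominant.

■**Learning under a fixed auction.** Each advertiser must eventually bid his value. He must also keep trading at whichever price his rival settles on. Leaving because the price has moved would cause linear regret.

■**Extraction by an adaptive platform.** Suppose advertiser 1's value becomes apparent while advertiser 2's is still in doubt. The platform can then replace advertiser 2 with a simulation. After inferring the real value, it lets the simulated rival settle on that same value. The real advertiser loses his rent, and everything he sees could have happened in an honest market.

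The natural defense is to reveal last, but two copies of one algorithm cannot both do so. They would need to fix their values before either value becomes apparent. Against a platform with limited computing power, a cryptographic commitment lets them do this.

## 3 Model

We extend the model of Okumura (2026) to $n\ge1$ agents.

### 3.1 Agents and learning algorithms

Agent $i$ has a fixed private type $\theta_i\in\Theta=\{v_1<\dots<v_K\}\subset[0,1/2)$. The $v_k$ are rational and at least two are positive. The finite action set $\mathcal A$ contains an opt-out action $a_0$ and at least $K$ others. We label $K$ of these $1,\dots,K$ and call them *bids*.

A *mechanism* assigns to each profile $a\in\mathcal A^n$ and each agent $i$ an outcome $(x_i(a),p_i(a))\in\{0,1\}\times[0,1/2]$. This outcome is $(0,0)$ whenever $a_i=a_0$. Type $v$ obtains $u_v(x,p):=vx-p$, and the principal receives the payments.

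In each of $T$ periods, the principal chooses a mechanism and the agents simultaneously choose actions. The principal sees all actions. Each agent sees only his own action and outcome. We write $(\bar x_i,\bar p_i)$ for agent $i$'s realized time-average outcome, and $\mathbb E_\theta$ for expectation at the type profile $\theta$.

A *learning algorithm* $\mathcal L$ maps a type and a horizon to a behavioral strategy. All agents run $\mathcal L$ with independent private randomness. They are told neither $n$ nor their indices. We allow $\mathcal L$ to consult a finite string $\omega$ of fair coin flips, drawn before play and seen by everyone, including the principal.

### 3.2 Stationary and adaptive principals

A *stationary market* consists of a number $n$ and a distribution $\mu$ from which mechanisms are drawn independently over time. Let $z_i(a):=\mathbb E_\mu[(x_i(a),p_i(a))]$. The market is *strategy-proof* if, for every $i$ and $v\in\Theta$, some action $d_i(v)$ maximizes $u_v(z_i(\cdot,a_{-i}))$ for all $a_{-i}$. Second-price auctions with random reserves and quality scores are examples.

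An *adaptive principal* knows $\mathcal L$, has a full-support prior $\pi$ on $\Theta^n$, and may use any behavioral strategy. Types may be correlated. Her allocation vectors must lie in a *supply constraint* $F\subseteq\{0,1\}^n$, which is downward closed and contains the unit vectors. The agents know neither $\pi$ nor $F$. Her revenue is
$$\mathrm{Rev}_T:=\sum_\theta\pi(\theta)\sum_i\mathbb E_\theta[\bar p_i].$$
The *one-agent game* is the case $n=1$.

### 3.3 Computation

An algorithm is *efficient* if a probabilistic machine runs it in time polynomial in $T$, reading payments digit by digit. A principal is *efficient* if her strategies, one for each $T$, are computed by randomized circuits of size polynomial in $T$. We ignore the exponentially small error of sampling rational distributions with fair coins.

A *one-way function* is a polynomial-time function $f$ such that every polynomial-size circuit family, given $f(U)$ for uniform $U\in\{0,1\}^m$, finds a preimage with probability $m^{-\omega(1)}$.

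## 4 Goal setting: learning in self-play and extraction robustness

### 4.1 Optimal learning in self-play (OLSP)

**Definition 1.** An algorithm achieves *OLSP* if, in every strategy-proof stationary market and for every $\theta$ and $i$,
$$\mathbb E_\theta\sum_{t=1}^T\Big[u_{\theta_i}\big(z_i(d_i(\theta_i),a_{-i,t})\big)-u_{\theta_i}\big(z_i(a_t)\big)\Big]=o(T).$$

Every one-agent stationary market is strategy-proof, so the case $n=1$ is learning under stationarity. Any algorithm with no regret against adaptive opponents, such as EXP3, achieves OLSP. The definition itself asks much less. It imposes no rate, no uniformity over markets, and nothing against opponents other than copies of the algorithm.

### 4.2 Weak extraction robustness

**Definition 2** (Okumura, 2026)**.** An algorithm *admits uniform asymptotic extraction* if, for every $\varepsilon>0$ and all large $T$, some principal strategy in the one-agent game gives $\mathbb E_v[\bar p]>v-\varepsilon$ for every $v\in\Theta$. Otherwise it is *weakly extraction-robust* (weak-XR).

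### 4.3 No dynamic rent extraction

A *static auction* is a map $(X,P):\Theta^n\to\mathrm{conv}(F)\times[0,1/2]^n$ such that, for all $i$, $\theta$, and $v\in\Theta$,
$$u_{\theta_i}\big(X_i(\theta),P_i(\theta)\big)\ge\max\Big\{0,\;u_{\theta_i}\big(X_i(v,\theta_{-i}),P_i(v,\theta_{-i})\big)\Big\}.$$
Let $\mathrm{Rev}^*$ be the largest expected revenue of a static auction, given $\pi$ and $F$. For independent types it is the optimal revenue of Myerson (1981). For one agent it is attained by a posted price. Let $u_i^*(\theta)$ be agent $i$'s smallest utility at $\theta$ among optimal static auctions.

**Definition 3.** An algorithm satisfies *no dynamic rent extraction* (no-DRE) against efficient principals if, for every $n$, $F$, $\pi$, and every efficient principal:

1. $\limsup_T\mathrm{Rev}_T\le\mathrm{Rev}^*$;
2. if $\mathrm{Rev}_T\to\mathrm{Rev}^*$, then $\liminf_T\mathbb E_\theta[u_{\theta_i}(\bar x_i,\bar p_i)]\ge u_i^*(\theta)$ for all $i$ and $\theta$.

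The next result shows that the cap in part 1 cannot be lowered. It also shows that part 2 concerns exactly the asymptotically optimal efficient principals.

**Proposition 1.** *If $\mathcal L$ achieves OLSP, then for every $n$, $F$, and $\pi$, some efficient principal has $\liminf_T\mathrm{Rev}_T\ge\mathrm{Rev}^*$.*

## 5 Limits of learning among rivals

This section places no computational restriction on either side.

**Theorem 1.** *Every algorithm that achieves OLSP fails weak extraction robustness.*

The proof applies OLSP only to *surge-pricing* auctions, in which each agent's price increases with the sum of his rivals' bids. Consider an observer of such a market with independent types. Her beliefs about different agents stay independent, and they eventually concentrate on the truth. Most agents are therefore identified while many rivals are still in doubt. At that moment, every price remains possible with probability bounded away from zero.

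The principal puts the real agent in such a position and redraws the rivals to produce the price she wants. This makes no history more likely than in honest play by more than a constant factor. An algorithm that often refused to trade after those histories would have linear regret in an honest market.

Since the two algorithms of Okumura (2026) are weak-XR, neither achieves OLSP. Theorem 1 also shows that no change to their statistical tests can deliver both properties.

Large simulated markets are used only to extract the whole surplus. One rival is enough to beat the static benchmark.

**Proposition 2.** *Suppose $\mathcal L$ satisfies Definition 1 for $n=2$. Then there are a full-support prior and $\gamma>0$ such that, for all large $T$, some principal strategy earns at least $\mathrm{Rev}^*+\gamma$ in the one-agent game.*

**Remark 1.** Both proofs are unchanged if the platform tells each agent his index, the number of agents, and the rivals' past actions, truthfully in stationary markets. Unverified disclosure gives no protection.

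## 6 Robust algorithms

### 6.1 Commit, audit, and open

We call our algorithm *UE-Commit-Audit-Trigger* (UE-CAT), where UE stands for uniform exploration. For large $T$, let $N$ be the largest integer with $|\mathcal A|^{N^4}\le\log T$, and set
$$L:=\lceil T^{1/3}\rceil,\qquad \rho:=\sqrt{2\log T/L},\qquad \eta:=4N\rho,\qquad \lambda:=\lceil T^{1/20}\rceil .$$
Thus $N\to\infty$ and $\eta\to0$. A *block* is $L$ consecutive periods in which each agent holds his action fixed. Distances between outcomes are in the sup norm. To *exit* is to play $a_0$ forever.

The algorithm uses two tools, both treated in Appendix A.

- **Seals.** Let $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ be a pseudorandom generator. Read $\omega$ as strings $R_a\in\{0,1\}^{3\lambda}$, one for each action. A seed $s$ *opens* a string $c$ to the action $a$ if $c=G(s)\oplus R_a$.
- **An audit family.** This is a set $\mathcal H$ of $\widetilde O(\lambda^3)$ functions from $\{0,1\}^{3\lambda}$ to $\mathcal A$. Every assignment of actions to at most $N^2$ distinct strings agrees with some member of $\mathcal H$.

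Every agent follows the same timetable.

**Phase 1 (type-independent exploration).** The agent draws a *seat* $j\in\{1,\dots,N\}$ uniformly. For each $b\in\mathcal A^N$ in a fixed order, he plays $b_j$ for one block and records his average outcome $\hat z(b)$. For each $v\in\Theta$, he computes
$$C(v):=\big\{a\in\mathcal A:\ u_v(\hat z(a,b_{-j}))\ge u_v(\hat z(b))-3\rho\ \text{ for all }b\in\mathcal A^N\big\}.$$
If any of these sets is empty, he exits.

A seat $j'\ne j$ is his *neighbor* if two profiles that differ only in coordinate $j'$ have entries $\hat z$ more than $4\rho$ apart. His *forecast* $\hat z^\circ(b)$ is $\hat z$ evaluated after replacing by $a_0$ every coordinate of $b$ other than his own and his neighbors'.

These tables let seats broadcast. Seat $j'$ sends one bit using one block for each pair $(b,a)\in\mathcal A^N\times\mathcal A$. In that block every other seat plays its coordinate of $b$, while seat $j'$ plays $b_{j'}$ to send 0 and $a$ to send 1. An agent with neighbor $j'$ takes the first pair for which $\hat z(b)$ and $\hat z(a,b_{-j'})$ are more than $4\rho$ apart. He decodes according to which of the two is nearer to his block average. He ignores seats that are not neighbors.

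**Phase 2 (commitment).** Seats $1,\dots,N$ take turns. At his turn, an agent of type $v$ takes the first element $a^*$ of $C(v)$, draws a uniform seed $s$, and broadcasts $G(s)\oplus R_{a^*}$. He stores this string and the strings decoded from his neighbors.

**Phase 3 (audit).** There is one block for each $\chi\in\mathcal H$. The agent applies $\chi$ to every stored string, which gives an action for himself and one for each neighbor. He plays his own. He exits if his block average is more than $\eta$ from the forecast at these actions.

**Phase 4 (opening).** Seats $N,\dots,1$ take turns to broadcast their seeds. The agent exits as soon as a neighbor's seed fails to open that neighbor's string.

**Phase 5 (exploitation with protection).** The agent plays $a^*$. Let $y$ be his forecast at $a^*$ and the opened actions. He exits if, after some number $t$ of periods in this phase, the sum of his outcomes in those periods is more than $\eta T$ from $ty$.

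**Theorem 2** (Properties of UE-CAT)**.** *Suppose one-way functions exist. Then UE-CAT is efficient, achieves OLSP, and satisfies no-DRE against efficient principals. For each $n$, its regret is at most $n^2T/N+\widetilde O(T^{5/6})$, uniformly over strategy-proof markets. Against any principal, efficient or not, every type's expected average payoff is at least $-o(1)$.*

The reversed order makes each agent's terms independent of his type. Earlier seats are bound before he uses his type, and later seats must open while his action is still sealed. This holds whether those seats are real or simulated.

Sealing alone does not give the revenue bound when supply is scarce. The principal could place real agents in separate simulated markets, promise the same unit to all of them, and cancel all but the best trade after learning their types. The resulting rule need not be incentive compatible.

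The audit prevents this. In some audit block, $\chi$ maps every string held by a real agent to the action sealed inside it. In that block the principal must honor all her final promises at once, although no agent knows which block it is. The promises are thus jointly feasible as well as incentive compatible, so they form a static auction.

### 6.2 Rate-optimal learning for a single agent

When supply is unlimited, protection among rivals is compatible with the optimal single-agent rate. Define UE-CAT$^+$ by inserting $\lfloor T/\log T\rfloor$ periods after Phase 1. During them, an agent with neighbors plays $a_0$. An agent of type $v$ without neighbors runs UCB on $C(v)$, and takes as $a^*$ the action he played in a uniformly chosen one of these periods.

**Proposition 3.** *Suppose one-way functions exist. Then UE-CAT$^+$ is efficient, achieves OLSP, and satisfies no-DRE against efficient principals when $F=\{0,1\}^n$. In one-agent stationary markets its regret is $\widetilde O(\sqrt T)$.*

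### 6.3 One-way functions are necessary

The only hard step in the attack of Theorem 1 is to sample types and private randomness consistent with an observed history. If one-way functions do not exist, that step is easy.

**Theorem 3.** *The following are equivalent.*

1. *One-way functions exist.*
2. *Some efficient algorithm achieves OLSP and satisfies no-DRE against efficient principals.*
3. *There are an efficient algorithm that achieves OLSP and an $\varepsilon>0$ with the following property. In the one-agent game, for every efficient principal and all large $T$, some type $v$ has $\mathbb E_v[\bar p]\le v-\varepsilon$.*

Statement 3 is a minimal form of protection, and statement 2 gives the lowest revenue cap that OLSP allows. They rest on the same assumption.

## 7 Discussion: the scope of the learning requirement

One might want no regret in self-play under every fixed mechanism, whether strategy-proof or not. Cryptography cannot reconcile that requirement with protection. As in complete-information implementation (Maskin, 1999), a mechanism can reward one learner for reporting another's type.

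**Proposition 4.** *Suppose that, in every two-agent stationary market, each copy of $\mathcal L$ has $o(T)$ expected regret against every fixed action. Then $\mathcal L$ admits uniform asymptotic extraction, by a principal who is efficient whenever $\mathcal L$ is.*

Some restriction on the reference class is therefore needed. We do not determine the largest admissible class. In particular, first-price auctions are not covered.

Two further limits should be noted. The revenue bound in Theorem 2 assumes that all real agents run UE-CAT, although the protection of one agent's terms (Lemmas A.7 and A.8) needs only that the others be efficient. The guarantees are also asymptotic, and the term $n^2T/N$ becomes small relative to $T$ very slowly. It comes from collisions among random seats. If agents are given distinct seats in a fixed range, the same proof yields regret $\widetilde O(T^{5/6})$.

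## 8 Conclusion

A lone learner can protect his rent with a statistical test. Among rivals he cannot, because the platform can reproduce any change in terms that honest learning would cause. Protection against an efficient platform is possible exactly when one-way functions exist. In that case, learners who see only their own outcomes can hold the platform to the optimal static auction. Optimal rates in self-play and reference classes beyond strategy-proof auctions remain open.

## References

**Akbarpour, M. and S. Li**, "Credible Auctions: A Trilemma," *Econometrica*, 2020, 88 (2).

**Berman, I., I. Haitner, and A. Tentes**, "Coin Flipping of Any Constant Bias Implies One-Way Functions," *Journal of the ACM*, 2018, 65 (3).

**Blum, M.**, "Coin Flipping by Telephone," *SIGACT News*, 1983, 15 (1).

**Boursier, E. and V. Perchet**, "SIC-MMAB: Synchronisation Involves Communication in Multiplayer Multi-Armed Bandits," NeurIPS, 2019.

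**Braverman, M., J. Mao, J. Schneider, and S. M. Weinberg**, "Selling to a No-Regret Buyer," EC, 2018.

**Brown, W., J. Schneider, and K. Vodrahalli**, "Is Learning in Games Good for the Learners?," NeurIPS, 2023.

**Cai, L., S. M. Weinberg, E. Wildenhain, and S. Zhang**, "Selling to Multiple No-Regret Buyers," arXiv:2307.04175, 2023.

**Carter, J. L. and M. N. Wegman**, "Universal Classes of Hash Functions," *Journal of Computer and System Sciences*, 1979, 18 (2).

**Chitra, T., M. V. X. Ferreira, and K. Kulkarni**, "Credible, Optimal Auctions via Public Broadcast," arXiv:2301.12532, 2023.

**Chung, H., K. Wu, and E. Shi**, "Foundations of Platform-Assisted Auctions," arXiv:2501.03141, 2025.

**Collina, N., E. J. Fullerton, J. Liu, and S. M. Weinberg**, "Non-manipulability and Approachability Beyond Two-Player Games," arXiv:2611.33562, 2026.

**Deng, Y., J. Schneider, and B. Sivan**, "Strategizing against No-regret Learners," NeurIPS, 2019.

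**Dolev, D., C. Dwork, and M. Naor**, "Nonmalleable Cryptography," *SIAM Journal on Computing*, 2000, 30 (2).

**Douceur, J. R.**, "The Sybil Attack," IPTPS, 2002.

**Essaidi, M., M. V. X. Ferreira, and S. M. Weinberg**, "Credible, Strategyproof, Optimal, and Bounded Expected-Round Single-Item Auctions for All Distributions," arXiv:2205.14758, 2022.

**Ferreira, M. V. X. and S. M. Weinberg**, "Credible, Truthful, and Two-Round (Optimal) Auctions via Cryptographic Commitments," EC, 2020.

**Ganesh, A. and Q. Zhang**, "Truthful, Credible, and Optimal Auctions for Matroids via Blockchains and Commitments," arXiv:2507.04592, 2025.

**Haitner, I. and E. Omri**, "Coin Flipping with Constant Bias Implies One-Way Functions," *SIAM Journal on Computing*, 2014, 43 (2).

**Håstad, J., R. Impagliazzo, L. A. Levin, and M. Luby**, "A Pseudorandom Generator from Any One-Way Function," *SIAM Journal on Computing*, 1999, 28 (4).

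**Hubáček, P., M. Naor, and J. Ullman**, "When Can Limited Randomness Be Used in Repeated Games?," *Theory of Computing Systems*, 2016, 59 (4).

**Hubáček, P., J. B. Nielsen, and A. Rosen**, "Limits on the Power of Cryptographic Cheap Talk," CRYPTO, 2013.

**Impagliazzo, R. and M. Luby**, "One-Way Functions Are Essential for Complexity Based Cryptography," FOCS, 1989.

**Kumar, R., J. Schneider, and B. Sivan**, "Strategically-Robust Learning Algorithms for Bidding in First-Price Auctions," EC, 2024.

**Maskin, E.**, "Nash Equilibrium and Welfare Optimality," *Review of Economic Studies*, 1999, 66 (1).

**Myerson, R. B.**, "Optimal Auction Design," *Mathematics of Operations Research*, 1981, 6 (1).

**Naor, M.**, "Bit Commitment Using Pseudorandomness," *Journal of Cryptology*, 1991, 4 (2).

**Okumura, K.**, "Robust Learning with Private Information," arXiv:2505.05341, version of February 10, 2026.

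**Slivkins, A.**, "Introduction to Multi-Armed Bandits," *Foundations and Trends in Machine Learning*, 2019, 12 (1–2).

**Zhao, J.**, "From No-Regret to Strategically Robust Learning in Repeated Auctions," arXiv:2601.03853, 2026.

# Appendix

## A Preliminaries

### A.1 Cryptographic tools and the audit family

We use two standard results, stated for polynomial-size adversaries.

**Fact 1** (Håstad et al., 1999)**.** *If one-way functions exist, there is a polynomial-time map $G$ from $\lambda$ bits to $3\lambda$ bits such that every polynomial-size circuit family distinguishes $G(s)$, for uniform $s$, from a uniform string with advantage smaller than any inverse polynomial in $\lambda$.*

**Fact 2** (Impagliazzo and Luby, 1989)**.** *Suppose one-way functions do not exist. For every polynomial-time $f$, there is a polynomial-size randomized circuit family $\mathrm{Inv}$ with the following property for infinitely many $m$. For uniform $U\in\{0,1\}^m$, the pairs $(U,f(U))$ and $(\mathrm{Inv}(f(U)),f(U))$ are within $m^{-3}$ in total variation.*

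Call $\omega$ *binding* if no string can be opened to two different actions.

**Lemma A.1** (Naor, 1991)**.** *The string $\omega$ is binding with probability at least $1-|\mathcal A|^22^{-\lambda}$.*

*Proof.* Opening one string to $a\neq a'$ requires $R_a\oplus R_{a'}=G(s)\oplus G(s')$ for some $s,s'$. The left side is uniform on $2^{3\lambda}$ values. The right side takes at most $2^{2\lambda}$ values. □

**Lemma A.2.** *An audit family of size $\widetilde O(\lambda^3)$ can be listed and evaluated in time polynomial in $T$.*

*Proof.* Take a prime $q\in(3\lambda N^4,6\lambda N^4]$. View a string $c$ as a polynomial $c(\cdot)$ over $\mathbb F_q$ of degree below $3\lambda$. Let $\mathcal H$ consist of the maps
$$c\mapsto g\big(((e_1\,c(e_0)+e_2)\bmod q)\bmod N^4\big),$$
where $e_0,e_1,e_2\in\mathbb F_q$ and $g:\{0,\dots,N^4-1\}\to\mathcal A$. There are at most $q^3\log T$ of them.

Fix at most $N^2$ distinct strings. They form fewer than $N^4$ pairs, and the polynomials of each pair agree at fewer than $3\lambda$ points. So some $e_0$ gives distinct values $c(e_0)$. For uniform $e_1\ne0$ and $e_2$, two distinct values collide modulo $N^4$ with probability at most $N^{-4}$ (Carter and Wegman, 1979). Some choice therefore has no collision, and $g$ can then realize any assignment. □

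### A.2 Tested auctions

Given a static auction $(X,P)$ and $\delta\in(0,1)$, define its *tested market* as follows. Bid $k$ is *read* as $v_k$, and any other action as $v_1$.

- With probability $1-\delta$, the auction is run on the readings, using a lottery on $F$ with mean $X$. An agent whose action is not a bid receives $(0,0)$ instead.
- With probability $\delta$, an agent and an index $l\in\{1,\dots,K\}$ are drawn uniformly. That agent is served at price $(v_{l-1}+v_l)/2$ if he bids at least $l$, where $v_0:=0$. Nobody else trades.

Define the *shortfall* $Z_i:=\big((1-\delta)P_i(\theta)-\bar p_i\big)^+$.

**Lemma A.3.** *The tested market is strategy-proof. Under OLSP, for every $\theta$, the expected fraction of periods in which the readings differ from $\theta$ tends to zero, and $\mathbb E_\theta[Z_i]\to0$ for every $i$.*

*Proof.* Call bid $k$ *sincere* for type $v_k$. For type $0$, also call every action that is not a bid sincere. Sincere actions are optimal in both parts of the market, whatever the others do. Every other action loses a fixed positive amount in the second part. So the market is strategy-proof, and OLSP leaves $o(T)$ expected periods with an insincere action.

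In the remaining periods the readings equal $\theta$, and an agent with a positive type pays what he would pay at the profile of truthful bids. The payments at that profile are i.i.d. with mean at least $(1-\delta)P_i(\theta)$. The law of large numbers gives $\mathbb E_\theta[Z_i]\to0$. If $\theta_i=0$, then $P_i(\theta)=0$ and $Z_i=0$. □

## B Omitted proofs

### B.1 Proof of Proposition 1

Static auctions form a rational polytope, so some optimal auction is rational. By Lemma A.3, its tested market earns at least $(1-\delta)\mathrm{Rev}^*-o(1)$ for each fixed $\delta$. Let $\delta$ decrease to zero through reciprocals of integers, sufficiently slowly in $T$. □

### B.2 Proof of Theorem 1

■**The reference experiment.** Fix a tested market with $n$ agents whose types are i.i.d. from some $\nu\in\Delta(\Theta)$. An agent's *state* is his type together with all his private randomness. The *world* consists of $\omega$, the $n$ states, and the $T$ mechanisms drawn. Let $\mathbb P$ be its law.

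The *transcript* lists $\omega$ and then, period by period, the actions of agents $1,\dots,n$ one at a time, followed by the mechanism drawn. We identify a prefix $h$ with the event that the transcript begins with $h$.

**Lemma A.4.** *Given $h$, the $n$ states and the mechanisms not yet listed are independent. The conditional law of an agent's state changes only when one of his own actions is appended.*

*Proof.* The prefix determines what each agent had observed before each of his listed actions. The event $h$ is therefore the intersection of conditions on $\omega$ and on the listed mechanisms with one condition on each state, namely that it produces that agent's listed actions. Conditioning a product measure on a product event gives a product measure. An agent's condition changes only with his own actions. □

■**Simulation and redrawing.** In the one-agent game, the principal can put the real agent in position $i$ and simulate everything else. A mechanism specifies an outcome for each action. She can thus compute her response to every possible action in advance, and keep the computation for the one realized. In effect she sees his action before completing the period.

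We allow her one *redraw*. At a prefix $h$ that ends with the real agent's action, she chooses an event $E$ about $\theta_{-i}$ and replaces the simulated states by a sample from $\mathbb P(\cdot\mid h,E)$. She then continues the simulation. Whether she redraws, and with which $E$, depends only on the transcript and on independent randomness. After a redraw, $Z_i$ is evaluated at the new types.

**Lemma A.5.** *Let the real type have law $\nu$, and fix $c>0$. Let $D$ be the event that a redraw occurs at some $(h,E)$ with $\mathbb P(E\mid h)\ge c$. Under OLSP, the expectations of $Z_i\mathbf 1_D$ and of $Z_i\mathbf 1\{\text{no redraw}\}$ tend to zero, uniformly over $i$ and over such strategies.*

*Proof.* Let $w(h,E)$ be the probability of a redraw at $(h,E)$, given that the original transcript begins with $h$. By Lemma A.4, the world after this redraw has law $\mathbb P(\cdot\mid h,E)$. The whole play is that of the reference experiment in the new world. Summing over pairs with $\mathbb P(E\mid h)\ge c$,
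$$\mathbb E[Z_i\mathbf 1_D]=\sum w(h,E)\,\mathbb P(h)\,\mathbb E_{\mathbb P}[Z_i\mid h,E]\le\frac1c\sum w(h,E)\,\mathbb P(h)\,\mathbb E_{\mathbb P}[Z_i\mid h]\le\frac{\mathbb E_{\mathbb P}[Z_i]}c .$$
The last step holds because the weights $w$ sum to at most one along any transcript. Without a redraw, play follows the original world, so the second expectation is at most $\mathbb E_{\mathbb P}[Z_i]$. Apply Lemma A.3. □

■**The surge-pricing auction.** Let $\nu$ be uniform and $F=\{0,1\}^n$. Write $\theta_j=v_{\kappa_j}$ and define
$$S_i:=\sum_{j\ne i}\kappa_j,\qquad \bar S:=\frac{(n-1)(K+1)}2,\qquad \ell_i:=\min\Big\{K,\max\Big\{1,\Big\lceil\frac{S_i-\bar S}K\Big\rceil\Big\}\Big\}.$$
Agent $i$ is served at price $v_{\ell_i}$ if $\theta_i\ge v_{\ell_i}$. His price does not depend on his own type, so this is a static auction. Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer, and use the tested market with $\delta=\varepsilon$.

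**Lemma A.6.** *There are $n$ and $c>0$, depending only on $\varepsilon$ and $K$, with the following property under OLSP. For every large $T$ there is an $i$ such that, with $\mathbb P$-probability at least $1-4\varepsilon$, some prefix $h$ ending with an action of $i$ satisfies, for some $k$,*
$$\mathbb P(\theta_i=v_k\mid h)\ge1-\varepsilon\qquad\text{and}\qquad\mathbb P(\ell_i=k\mid h)\ge c.\tag{1}$$

*Proof.* Put $\alpha:=\varepsilon/K$. Choose $n$, with $\varepsilon n$ an integer, so large that
$$2e^{-\alpha^2\varepsilon n/2}+K^2n^{-1/3}\le\varepsilon\qquad\text{and}\qquad\alpha\varepsilon n/2\ge n^{2/3}+K^2.$$
Set $c:=\varepsilon(\alpha/K)^n$.

Say that an agent is *exposed* at a prefix if one of his types has posterior probability at least $1-\varepsilon$. Initially nobody is exposed. By Lemma A.3, an agent's most frequent reading equals his type with probability $1-o(1)$. By Markov's inequality, all agents are exposed at the end with probability $1-o(1)$.

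By Lemma A.4, agents first become exposed one at a time, each at one of his own actions. Let $H_i$ be the first prefix at which $i$ is exposed. Let $B_i$ be the event that $H_i$ exists and that at least $\varepsilon n$ other agents are not exposed at $H_i$. If everyone is eventually exposed, $B_i$ holds for the first $(1-\varepsilon)n$ agents to be exposed. Hence some $i$ has $\mathbb P(B_i)\ge1-\varepsilon-o(1)$. Fix this $i$.

On $B_i$, select $\varepsilon n$ unexposed agents as a function of $H_i$. Each has two types of posterior probability at least $\alpha$, since his most likely type has probability at least $1/K$ and the rest share more than $\varepsilon$. Fix two such types, and call them his low and high type. Consider three conditions on the realized $\theta_{-i}$:

- (a) at least $\alpha\varepsilon n/2$ selected agents have their low type, and at least as many have their high type;
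- (b) $|S_i-\bar S|\le n^{2/3}$;
- (c) the realized $\theta_{-i}$ has probability at least $\varepsilon K^{-n}$ given $H_i$.

Apply Hoeffding's inequality to (a), conditionally on $H_i$, and Chebyshev's inequality to (b), unconditionally. The probability that $B_i$ holds and (a) or (b) fails is then at most $\varepsilon$. There are at most $K^n$ profiles, so the same bound holds for (c). For large $T$, therefore, $B_i$ and (a)–(c) all hold with probability at least $1-4\varepsilon$.

Suppose they hold, and start from the realized profile. Switching low types to high types one at a time takes $S_i$ to at least $\bar S+K^2$. Switching high types to low types instead takes it below $\bar S$. Each switch changes $S_i$ by between $1$ and $K-1$. By Lemma A.4, it multiplies the conditional probability of the profile by at least $\alpha$.

These profiles therefore meet every interval $(\bar S+(k-1)K,\,\bar S+kK]$ for $k=1,\dots,K$, and each has conditional probability at least $c$. So $\mathbb P(\ell_i=k\mid H_i)\ge c$ for every $k$. Since $i$ is exposed at $H_i$, (1) follows. □

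■**The attack.** We describe it using only samples from $\mathbb P(\cdot\mid h)$, so that it also serves for Theorem 3. Put the real agent in the position $i$ of Lemma A.6.

After each of his actions, draw $T$ independent worlds from $\mathbb P(\cdot\mid h)$. Stop the first time that, for some $k$, the sample frequency of $\{\theta_i=v_k\}$ is at least $1-2\varepsilon$ and that of $\{\ell_i=k\}$ is at least $c/2$. On stopping, draw $T$ fresh worlds. Adopt the simulated states of the first one with $\ell_i=k$, if there is one. This is a redraw with $E=\{\ell_i=k\}$.

Let the real type be uniform. By Hoeffding's inequality and a union bound, all the at most $2KT$ frequencies are accurate to $\min\{\varepsilon,c/4\}$ with probability $1-o(1)$. In that case the principal stops no later than the first prefix satisfying (1), and she stops only at a pair $(h,k)$ with
$$\mathbb P(\theta_i=v_k\mid h)\ge1-3\varepsilon\qquad\text{and}\qquad\mathbb P(\ell_i=k\mid h)\ge c/4.\tag{2}$$
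At such a pair the redraw fails with probability at most $(1-c/4)^T$. Her samples are independent of the real state given $h$, so $\theta_i\ne v_k$ with conditional probability at most $3\varepsilon$.

Thus, with probability at least $1-7\varepsilon-o(1)$, she redraws at a pair satisfying (2) and $\theta_i=v_k$. The new type profile then has $P_i(\theta)=\theta_i$, so $(\theta_i-\bar p_i)^+\le\varepsilon/2+Z_i$. In all other cases $(\theta_i-\bar p_i)^+\le1/2$. Lemma A.5, applied with $c/4$, gives
$$\mathbb E\big[(\theta_i-\bar p_i)^+\big]\le4\varepsilon+o(1).$$
Each type has probability $1/K$, so
$$\mathbb E_v[\bar p]\ge v-4K\varepsilon-o(1)\qquad\text{for every }v\in\Theta.\tag{3}$$
Since $\varepsilon$ can be arbitrarily small, the theorem follows. □

### B.3 Proof of Proposition 2

Take positive types $v_L<v_H$. Let $\nu$ put probability $q:=v_L/v_H$ on $v_H$ and the rest on $v_L$. The optimal one-agent revenue under $\nu$ is $v_L$, and both prices $v_L$ and $v_H$ attain it. Use the tested market of the two-agent auction that offers each agent a price equal to the other's type. In the reference experiment, $\mathbb E_{\mathbb P}[P_i(\theta)]=v_L$.

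Let $d:=\min\{q,1-q\}/2$. Consider the first prefix at which some agent's posterior probability of $v_H$ leaves $(q-d,q+d)$. Posteriors concentrate as in Lemma A.6, so this prefix exists with probability $1-o(1)$. For some $i$, it is agent $i$'s posterior that leaves with probability at least $1/2-o(1)$. Put the real agent in that position.

At such a prefix, let $q'$ be his posterior. By Lemma A.4, both types of the rival still have probability at least $d$. The conditional mean of $P_i(\theta)$ is $v_L=qv_H$ if the rival is low, and $q'v_H$ if he is high. These differ by at least $dv_H$. Redrawing the rival to the more profitable type therefore raises the conditional mean by at least $d^2v_H$. By Lemma A.5, revenue is at least
$$(1-\delta)\big(v_L+d^2v_H/2\big)-o(1).$$
For small $\delta$, this exceeds $v_L$ by a constant. Both this strategy's revenue and $\mathrm{Rev}^*$ are Lipschitz in the prior, uniformly in $T$. A constant gap thus survives a small perturbation of $\nu$ to full support. □

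### B.4 Proof of Theorem 2

Phases 1–4 use $\widetilde O(\lambda^3)$ blocks, which is $\widetilde O(T^{29/60})=O(\sqrt T)$ periods. The algorithm rounds payments down to precision $1/T$. By Fact 1 and Lemma A.2, it is efficient.

#### B.4.1 Learning in self-play

Fix a strategy-proof market. The seats are distinct except with probability at most $n^2/N$. Assume that they are.

By Hoeffding's inequality, each recorded block average, including its rounding error, is within $\rho$ of its conditional mean except with probability $O(T^{-3})$. Consider also the outcomes that the Phase 5 mechanisms assign to the profile $(a_i^*)_i$. Their partial sums stay within $\rho T$ of their means except with exponentially small probability. These statements hold together, for all agents, with probability $1-O(nT^{-2})$. Assume this as well.

Fix an agent. For $b\in\mathcal A^N$, let $z(b)$ be his true mean outcome when every agent plays the coordinate of his own seat. Then $\|\hat z(b)-z(b)\|\le\rho$, and utilities are accurate to $3\rho/2$. This has four consequences.

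1. Each $C(v)$ contains the dominant action of type $v$. Each of its elements is within $6\rho$ of a best response to every profile.
2. A vacant seat does not affect $z$, so it is not a neighbor.
3. Every neighbor's bit is decoded correctly. The block average is within $2\rho$ of the correct entry, and hence more than $2\rho$ from the other.
4. Changing the coordinates of non-neighbors one at a time gives $\|\hat z^\circ(b)-z(b)\|\le4(N-1)\rho+\rho=\eta-3\rho$.

No agent can then be the first to exit. Phase 1 is passed by item 1. Audit averages are within $\eta-2\rho$ of their forecasts, all openings are valid, and Phase 5 deviations are at most $(\eta-2\rho)T$. Regret per period is always at most $1$, so expected regret is at most $n^2T/N+6\rho T+O(\sqrt T)$.

#### B.4.2 Promised menus

Fix $n$, $F$, and a principal, and take $T$ large enough that $n\le N$. For binding $\omega$, let $\mathrm{val}(c)$ be the action to which $c$ can be opened, or $a_0$ if there is none. This function is used only in the analysis.

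Suppose that $\omega$ is binding and that agent $i$ has not exited before his own turn in Phase 4. His *promised menu* $Q_i$ maps $a\in\mathcal A$ to his forecast when he plays $a$ and each neighbor plays the value of that neighbor's stored string. His *promise* is $y_i=(\xi_i,\psi_i):=Q_i(a_i^*)$. In all other cases, set $Q_i\equiv(0,0)$ and $y_i=(0,0)$. Define
$$U_v(Q_i):=\max_a u_v(Q_i(a)).$$
This is nonnegative because $Q_i(a_0)=(0,0)$.

**Lemma A.7** (A promise can only be kept or canceled)**.** *We have $u_{\theta_i}(y_i)\ge U_{\theta_i}(Q_i)-3\rho$. If $\omega$ is binding, there is a random $\phi_i\in[0,1]$ with*
$$\|(\bar x_i,\bar p_i)-\phi_iy_i\|\le\eta+O(T^{-1/2}).$$

*Proof.* The first claim is trivial for the zero menu, and otherwise follows from $a_i^*\in C(\theta_i)$. For the second, let $\phi_iT$ be the number of Phase 5 periods that the agent plays before exiting. If it is positive, every neighbor's string was opened to its value, so the forecast he monitors is $y_i$. By the trigger rule, his recorded Phase 5 outcomes sum to within $\eta T+1$ of $\phi_iTy_i$. Rounding and the earlier phases contribute $O(\sqrt T)$. □

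Lemmas A.1 and A.7 give the payoff bound $-o(1)$ against every principal. From now on, the principal is efficient.

**Lemma A.8** (The menu does not depend on the agent's type)**.** *For all $i$, $\theta_{-i}$, and $v,v'\in\Theta$, the total variation distance between the laws of $Q_i$ at $(v,\theta_{-i})$ and at $(v',\theta_{-i})$ tends to zero.*

*Proof.* Condition on everything before agent $i$'s turn in Phase 2, including $\omega$ and the internal states of the principal and the other agents. He has not yet used his type, so this history has the same law in both cases. If he has exited or $\omega$ is not binding, $Q_i$ is zero in both cases.

Otherwise the history fixes his table and the values of the strings from all earlier seats. Let $V$ be the symbol "exit" if he exits before his turn in Phase 4. If he does not, let $V$ list the actions opened by his neighbors in later seats. These openings precede his own, and they equal the values of the corresponding strings because $\omega$ is binding. So $Q_i$ is the same function of $V$ under both types.

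Between his two turns, the agent's behavior depends on his type and seed only through his string $c$. Hence $V$ is the output, on input $c$, of one randomized circuit of size polynomial in $T$, and so in $\lambda$. The circuit has the history built in, and it simulates the principal and all agents.

The variable $V$ takes at most $|\mathcal A|^N+1\le\log T+1$ values. A test for any set of values can therefore be added to the circuit. For each fixed $a$, Fact 1 then implies that the law of $V$ on input $G(s)\oplus R_a$ is within $o(1)$ in total variation of its law on a uniform input. The bound is uniform over histories, since otherwise the worst history and set for each $\lambda$ would give a circuit family that contradicts Fact 1.

The law on a uniform input does not depend on $a$. The triangle inequality and averaging over histories complete the proof. □

**Lemma A.9** (Promises are jointly feasible)**.** *The vector $\big((\xi_i-\eta)^+\big)_{i\le n}$ always lies in $\mathrm{conv}(F)$.*

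*Proof.* We may assume that $\omega$ is binding. The real agents store at most $nN\le N^2$ strings in total. Some $\chi\in\mathcal H$ agrees with $\mathrm{val}$ on all of them.

An agent with a nonzero promise passed the audit block of $\chi$, and his forecast in that block was exactly $y_i$. His average allocation there was therefore at least $\xi_i-\eta$. The vector of average allocations in that block lies in $\mathrm{conv}(F)$. This set is downward closed in $\mathbb R^n_+$ because $F$ is downward closed. □

#### B.4.3 No dynamic rent extraction

Define $(X_i^T(\theta),P_i^T(\theta)):=\mathbb E_\theta[y_i]$. By Lemmas A.7 and A.8, for every $v\in\Theta$,
$$u_{\theta_i}\big(\mathbb E_\theta[y_i]\big)\ge\mathbb E_\theta[U_{\theta_i}(Q_i)]-3\rho\ge\mathbb E_{(v,\theta_{-i})}[U_{\theta_i}(Q_i)]-o(1).\tag{4}$$
The last expectation is at least $0$ and at least $u_{\theta_i}(\mathbb E_{(v,\theta_{-i})}[y_i])$. Together with Lemma A.9, this shows that every limit point of $(X^T,P^T)$ is a static auction. By Lemmas A.1 and A.7,
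$$\mathrm{Rev}_T=\sum_\theta\pi(\theta)\sum_i\Big(P_i^T(\theta)-\mathbb E_\theta[(1-\phi_i)\psi_i]\Big)+o(1).\tag{5}$$
The subtracted terms are nonnegative, so compactness gives $\limsup_T\mathrm{Rev}_T\le\mathrm{Rev}^*$.

Now suppose that $\mathrm{Rev}_T\to\mathrm{Rev}^*$, and fix $i$ and $\theta$. Pass to a subsequence along which the agent's expected payoff tends to its lower limit and $(X^T,P^T)\to(X,P)$. By (5) and full support, $(X,P)$ is optimal and
$$\mathbb E_\theta[(1-\phi_i)\psi_i]\to0.\tag{6}$$

It remains to show that canceled allocations also vanish. Let $v_+$ be the smallest positive type. We claim that agent $i$ has zero utility at $(v_+,\theta_{-i})$ under $(X,P)$. Suppose he has utility $u>0$. By incentive compatibility, all his positive types have at least $u$ at this $\theta_{-i}$. Raise their payments by $u$, and give type $0$, if present, the outcome $(0,0)$. The result is a static auction with strictly higher revenue, a contradiction.

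By this claim and Lemma A.7, $\mathbb E_{(v_+,\theta_{-i})}[U_{v_+}(Q_i)]\to0$. By Lemma A.8, $\mathbb E_\theta[U_{v_+}(Q_i)]\to0$ as well. Since $v_+\xi_i\le\psi_i+U_{v_+}(Q_i)$, (6) gives $\mathbb E_\theta[(1-\phi_i)\xi_i]\to0$.

Lemma A.7 now yields $\mathbb E_\theta[(\bar x_i,\bar p_i)]\to(X_i(\theta),P_i(\theta))$. Because $(X,P)$ is optimal, the limiting utility is at least $u_i^*(\theta)$. □

### B.5 Proof of Proposition 3

The inserted phase lasts $o(T)$ periods, and $a^*$ still lies in $C(v)$. So Section B.4.1 gives OLSP.

For an agent who passes Phase 1 without neighbors, redefine $Q_i(a)$ as his forecast when he plays $a$, whether or not he exits later. This menu is fixed in Phase 1, before he uses his type. Agents with neighbors still make no use of their types before their turn in Phase 2. Hence Lemma A.8 holds. Lemma A.7 holds with an extra error of $O(1/\log T)$, and Lemma A.9 is trivial when $F=\{0,1\}^n$. Section B.4.3 then gives no-DRE.

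In a one-agent stationary market, except with probability $O(T^{-2})$, the agent has no neighbors, $C(v)$ contains an optimal action, and he never exits. UCB has expected regret $O(\sqrt{T\log T})$ over the inserted periods (Slivkins, 2019, Chapter 1). The expected loss per period from $a^*$ is this regret divided by $\lfloor T/\log T\rfloor$. Total regret is therefore $O(\sqrt T\log^{3/2}T)$. □

### B.6 Proof of Theorem 3

Theorem 2 shows that 1 implies 2.

To see that 2 implies 3, take $n=1$ and the uniform prior. With two positive types, no posted price collects the full surplus, so $\mathrm{Rev}^*$ is strictly below the mean type. Let $\varepsilon$ be half the difference, and apply part 1 of Definition 3.

To see that 3 implies 1, suppose that one-way functions do not exist, and let $\mathcal L$ be efficient and achieve OLSP. Fix $\varepsilon$, and take $n$, $c$, and the market from Section B.2. We show that an efficient principal obtains (3) for infinitely many $T$. Since $\varepsilon$ is arbitrary, this contradicts statement 3.

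Let $m(T)\ge T$ be an increasing polynomial that bounds the number of fair bits needed to draw a world, a uniform position $i\le n$, and a uniform period $t\le T$. Define $f$ as follows. On an input of length $m$, take the largest $T$ with $m(T)\le m$, and use the input to draw these objects. Output $1^m$, $i$, $t$, and the prefix $h_{i,t}$ that ends with agent $i$'s action in period $t$. This function is computable in polynomial time.

Apply Fact 2. For infinitely many $T$, we obtain a circuit of size polynomial in $T$ that maps $(i,t,h)$ to a random world. Let $\Delta(h)$ be the total variation distance between the law of this world and $\mathbb P(\cdot\mid h)$. The average of $\mathbb E_{\mathbb P}[\Delta(h_{i,t})]$ over $(i,t)$ is at most $T^{-3}$. So for every $i$,
$$\sum_{t=1}^T\mathbb E_{\mathbb P}[\Delta(h_{i,t})]\le nT^{-2}.$$

Run the attack of Section B.2 with this circuit in place of exact sampling, and with the position $i$ built in. At other horizons, offer no trade. This principal is efficient.

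Along the realized path, the exact attack takes at most $2T$ samples per period. It takes all of them before the redraw, and hence at prefixes of the reference experiment. With a uniform real type, the two attacks can therefore be coupled to coincide except with probability at most $2T\cdot nT^{-2}=2n/T$. Conditional on any one type, this probability is at most $2Kn/T$. So (3) holds for the efficient principal along these horizons. □

### B.7 Proof of Proposition 4

Fix a rational $\delta\in(0,1)$ and consider the following market. Agent 1 is treated as in the tested market of Section B.3, so that with probability $1-\delta$ his price is the reading of agent 2's action. Agent 2 is served for free if he makes the same bid as agent 1, and receives $(0,0)$ otherwise.

Let agent 2 have type $v_K$, and let agent 1 have type $v_k>0$. Bid $k$ is strictly dominant for agent 1, so he makes it in all but $o(T)$ periods in expectation. The fixed bid $k$ would then earn agent 2 a total of $v_KT-o(T)$. His regret bound forces him to match agent 1 in all but $o(T)$ periods. Hence agent 1 pays at least $(1-\delta)v_k-o(1)$ on average.

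In the one-agent game, the principal produces this play by simulating agent 2. Type $0$ is trivial, and $\delta$ is arbitrary. □
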